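# SHARP DIMENSION-FREE ERROR CONSTANTS FOR MINIMIZING A QUADRATIC FORM ON A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines how accurately $|z|^2$ can be minimized on a compact convex set $K$ by solving $N$ linear programs on $K$, in the worst case over sets of all dimensions. Let $z^*$ be the minimizer, and measure the error of $z\in K$ by $|z|^2-|z^*|^2$. The convergence theorem of Gilbert [6, Theorems 2 and 3] bounds the error of his procedure, with exact line search, by $4\mu^2/(N+3)$, where $\mu$ is the diameter of $K$. The slowest of his examples falls short of this bound by a factor of sixteen. Three results are proved here.

(a) A new procedure, which keeps three running sums and needs no line search, has error at most
$$2(N+1)\tan^2\Big(\frac{\pi}{4N+2}\Big)\mu^2\sim\frac{\pi^2}{8}\,\frac{\mu^2}{N}.$$

(b) The constant $\pi^2/8$ cannot be lowered by any procedure, deterministic or randomized, which returns a convex combination of the points it has found. If the size of $K$ is measured instead by $\rho=\max_{z\in K}|z-z^*|$, the least worst-case error is, for every $N\ge1$, exactly
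$$\Big(\sec^{2N+2}\frac{\pi}{2N+2}-1\Big)\rho^2 .$$

(c) The worst-case error of Gilbert's own procedure, with exact line search, is $(2+o(1))\mu^2/N$. Thus his constant can be halved, but a change of procedure is needed to go further.

The new procedure requires $N$ to be chosen in advance. The upper bounds hold in every dimension, while the lower bounds use dimensions which grow with $N$.

Gilbert's procedure is an instance of the method of Frank and Wolfe [4]. The later analyses of that method by Jaggi [9] and by Freund and Grigas [5] give, for the present problem, the same asymptotic constant 4. The simplex examples of Jaggi [9] and Lan [12] show that no constant below $1/2$ is possible. These appear to be the best constants previously proved, and (a) and (b) close the gap between them. Taylor, Hendrickx and Glineur [15] found numerically that the classical bound for the Frank–Wolfe method with prescribed steps is not attained. Rates faster than $1/N$ are known when the bound may depend on further data, such as the shape of a polytope [11], the curvature of $K$ [14], or the dimension [8].

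Several ideas are borrowed. Averaged gradients were used as objectives of the linear programs by Lan [12]. The joint design of a method and a matching example follows the approach of Drori and Teboulle [3] and Drori and Taylor [2]. The lower bound uses the resisting oracle of Nemirovsky and Yudin [13] and its randomized form [16]. Grimmer and Liu [7] have applied a resisting oracle to linear programs on strongly convex sets.

Notation and the class of procedures are given in §2. The new procedure and the main theorems are stated in §3, and the proofs occupy §§4 and 5. Gilbert's procedure is treated in §6 and general convex quadratic functions in §7.

**2. Preliminaries, the class of procedures.** Let $K$ be a nonempty compact convex set in Euclidean space $E^n$. As in [6], a *contact function* of $K$ is a function $s(\cdot)$ from $E^n$ to $K$ such that $y\cdot s(y)=\max_{z\in K}y\cdot z$. Each evaluation of it is a linear program on $K$. The basic problem is:

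BP. *Given a point $z_0\in K$ and a means of evaluating a contact function of $K$, approximate the point $z^*$ of least length in $K$.*

Put $\Gamma(z)=|z|^2-|z^*|^2$. The minimality of $z^*$ and the definition of $s(\cdot)$ give

$$z^*\cdot(z-z^*)\ge0,\qquad z\in K, \tag{2.1}$$

$$y\cdot(s(-y)-z^*)\le0,\qquad y\in E^n, \tag{2.2}$$

$$\Gamma(z)=|z-z^*|^2+2z^*\cdot(z-z^*)\ge|z-z^*|^2,\qquad z\in K. \tag{2.3}$$

For arbitrary points $s_0,\dots,s_N$ and $x$, expansion of the squares shows that

$$\sum_{0\le j<k\le N}|s_j-s_k|^2=(N+1)\sum_{k=0}^N|s_k-x|^2-\Big|\sum_{k=0}^N(s_k-x)\Big|^2. \tag{2.4}$$

Three measures of the size of $K$ are used: the diameter $\mu$, the radius $R$ of the smallest ball containing $K$, and $\rho=\max_{z\in K}|z-z^*|$. Clearly $R\le\rho\le\mu\le2R$. Jung's theorem [10] states that $R^2\le n\mu^2/(2n+2)$, so that $R^2\le\mu^2/2$.

DEFINITION. An *$N$-step procedure* receives $z_0$ and evaluates $s(\cdot)$ at $N$ vectors, each of which may depend in any way on $z_0$ and the earlier results. It then returns a convex combination $z$ of $z_0$ and the $N$ points obtained.

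No limit is placed on storage or arithmetic. The condition on $z$ is natural, because the results of the evaluations do not exclude that $K$ is the convex hull of these $N+1$ points.

Let $M_N^\mu$ be the infimum, over deterministic $N$-step procedures, of the supremum of $\Gamma(z)$ over all $n$, $K$, $z_0$ and $s(\cdot)$ with $\mu\le1$. Define $M_N^R$ and $M_N^\rho$ in the same way with $R\le1$ and $\rho\le1$. For other sizes the errors scale with the square of the size.

**3. The iterative procedure.** Fix $N\ge1$ and vectors $v_k=(v_k^1,v_k^2,v_k^3)\in E^3$, $k=0,\dots,N$. Put $s_0=z_0$ and generate

$$y_k=\sum_{j=0}^{k-1}(v_j\cdot v_k)\,s_j,\qquad s_k=s(-y_k),\qquad k=1,\dots,N. \tag{3.1}$$

The point returned is

$$z=\sum_{k=0}^N v_k^1s_k. \tag{3.2}$$

The points $s_j$ need not be stored. Indeed $y_k$ is a linear combination of the three running sums $\sum_{j<k}v_j^is_j$, $i=1,2,3$, and $z$ is the final value of the first sum.

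Two rules for choosing the $v_k$ are considered. Neither uses any information about $K$.

*Rule* A. With $\varphi=\pi/(2N+2)$ and $\omega=\sec\varphi$,
$$v_k=\omega^k\tan\varphi\,(\sin k\varphi,\ \cos k\varphi,\ 0).$$

*Rule* B. With $\psi=\pi/(2N+1)$ and $h=2\tan(\psi/2)$,
$$v_k=h\,(\sin k\psi,\ \cos k\psi,\ N^{-1/2}).$$

Under Rule B, for instance, $y_k$ weights $s_j$ in proportion to $\cos((k-j)\psi)+1/N$, while $z$ weights $s_k$ in proportion to $\sin k\psi$. The errors are expressed by the numbers

$$A_N=\omega^{2N+2}-1=\frac{\pi^2}{4N}+O(N^{-2}),\qquad B_N=\tfrac12(N+1)h^2=\frac{\pi^2}{8N}+O(N^{-2}). \tag{3.3}$$

THEOREM 1. *Let $K$ be a compact convex set in $E^n$, let $s(\cdot)$ be any contact function of $K$, and let $z_0\in K$. Generate $z$ by* (3.1) *and* (3.2). *Then:*

(i) *under either rule $z$ is a convex combination of $s_0,\dots,s_N$, so that $z\in K$;*

(ii) *under Rule* A, $\Gamma(z)\le A_N\rho^2$;

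(iii) *under Rule* B, $\Gamma(z)\le\Delta$, *where* $\Delta=h^2N^{-1}\sum_{j<k}|s_j-s_k|^2$;

(iv) $\Delta\le B_N\mu^2$ *and* $\Delta\le2(1+N^{-1})B_NR^2$.

By (2.4) with $x=0$, the number $\Delta$ can be accumulated during the iteration. Rule B therefore supplies the computable bounds
$$|z|^2-\Delta\le|z^*|^2\le|z|^2,\qquad|z-z^*|^2\le\Delta.$$
They take the place of those in [6, Theorem 2(iv), (v)], and part (iv) limits their width in advance.

The next theorem shows that Rule A is exactly optimal in terms of $\rho$, and that Rule B is optimal within a factor $1+O(N^{-1})$ in terms of $R$ and $\mu$.

THEOREM 2. *Let $N\ge1$, $n\ge2N+1$ and $0<t<1$. For every deterministic $N$-step procedure there are a polytope $K\subset E^n$, a point $z_0\in K$ and a contact function of $K$ for which*

$$\rho\le1,\qquad\mu^2\le2\omega^{2N},\qquad\Gamma(z)\ge t^2A_N. \tag{3.4}$$

*Furthermore:*

(i) $M_N^\rho=A_N$;

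(ii) $A_N\le M_N^R\le2(1+N^{-1})B_N$, *so that* $M_N^R=\pi^2/(4N)+O(N^{-2})$;

(iii) $\frac12\omega^{-2N}A_N\le M_N^\mu\le B_N$, *so that* $M_N^\mu=\pi^2/(8N)+O(N^{-2})$.

*Statements* (i)–(iii), *in which the dimension is unrestricted, remain true if randomized procedures are admitted and $\Gamma(z)$ is replaced by its expectation.*

Table 1 compares the bounds in (iii) with that of [6].

TABLE 1. *Error bounds for $\mu=1$*

| $N$ | Lower bound for all procedures | Rule B | $4/(N+3)$ |
|---|---|---|---|
| 2 | 0.385 | 0.633 | 0.800 |
| 10 | 0.103 | 0.124 | 0.308 |
| 100 | 0.0121 | 0.0123 | 0.0388 |

**4. Proof of Theorem 1.** First an inequality common to both rules is derived. Put $m_k=\sum_{j<k}v_j\cdot v_k$, with $m_0=0$. It is verified below that each rule satisfies

$$\sum_{k=0}^Nv_k^1=1,\qquad0\le v_k^1\le m_k,\quad k=0,\dots,N. \tag{4.1}$$

This gives (i). Let $u_k=s_k-z^*$ and $U^i=\sum_kv_k^iu_k$, so that $U^1=z-z^*$. For $k\ge1$, relations (3.1), (2.2), (2.1) and (4.1) yield

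$$\sum_{j<k}(v_j\cdot v_k)\,u_j\cdot u_k=y_k\cdot u_k-m_k\,z^*\cdot u_k\le-v_k^1\,z^*\cdot u_k.$$

For $k=0$ the first and last members both vanish. Summation over $k$ gives

$$\sum_{i=1}^3|U^i|^2=\sum_{j,k}(v_j\cdot v_k)\,u_j\cdot u_k\le\sum_k|v_k|^2|u_k|^2-2z^*\cdot U^1.$$

By (2.3), $\Gamma(z)=|U^1|^2+2z^*\cdot U^1$. Hence

$$\Gamma(z)\le\sum_{k=0}^N|v_k|^2|u_k|^2-|U^3|^2. \tag{4.2}$$

Consider Rule A. Introduce the points
$$Q_k=\omega^k(-\cos k\varphi,\ \sin k\varphi,\ 0),\qquad k=0,\dots,N+1,$$
which make a quarter turn along a spiral from $Q_0=(-1,0,0)$ to $Q_{N+1}=(0,\omega^{N+1},0)$. The addition formulas give $v_k=Q_{k+1}-Q_k$, and evidently $v_k\cdot Q_k=0$. Therefore $\sum_kv_k^1=1$ and
$$m_k=(Q_k-Q_0)\cdot v_k=v_k^1\ge0,$$
which proves (4.1). Also $|v_k|^2=|Q_{k+1}|^2-|Q_k|^2$, so that $\sum_k|v_k|^2=A_N$. Since $|u_k|\le\rho$, part (ii) follows from (4.2).

Consider Rule B. Because $(N+\frac12)\psi=\pi/2$, all $v_k^1$ are nonnegative, and
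$$\sum_{k=0}^N\sin k\psi=\frac{\cos(\psi/2)-\cos((N+\frac12)\psi)}{2\sin(\psi/2)}=\frac1h.$$
Thus $\sum_kv_k^1=1$. The identity
$$\sum_{i=1}^k\cos i\psi=\frac{\sin k\psi}{h}-\frac{1-\cos k\psi}{2}$$
leads to
$$m_k=v_k^1+h^2\Big(\frac kN-\frac{1-\cos k\psi}{2}\Big).$$
The function $1-\cos\theta$ is convex on $[0,\pi/2]$, so $1-\cos k\psi\le2k\psi/\pi\le k/N$. Hence (4.1) holds.

Now $|v_k|^2=h^2(N+1)/N$ and $|U^3|^2=h^2N^{-1}|\sum_ku_k|^2$. By (2.4) with $x=z^*$, the right side of (4.2) equals $\Delta$. This proves (iii).

The sum defining $\Delta$ has $N(N+1)/2$ terms, each at most $\mu^2$. By (2.4), with $x$ the center of the smallest ball containing $K$, the sum is also at most $(N+1)^2R^2$. These two estimates give (iv).

**5. Proof of Theorem 2.** The plan is to construct a polytope in which each evaluation of the contact function reveals at most one new coordinate, and in which the solution is a vertex that is never found.

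*The configuration.* Write $S_k=\sin k\varphi$. Then $S_{N+1}=1$, $S_N=1/\omega$ and $S_{k+1}+S_{k-1}=2S_k/\omega$. Define nonnegative numbers $a_0,\dots,a_N$ and $b_1,\dots,b_N$ by

$$a_k^2=\omega^{2(N-k)+1}\frac{S_k}{S_{k+1}},\qquad b_k^2=\omega^{2(N-k)+3}\frac{S_{k+1}}{S_k}, \tag{5.1}$$

and put $c_k=b_k-a_k$. Then $a_0=0$, $a_N=1$, and for $1\le k\le N$,

$$a_kb_k=\omega^{2(N-k+1)},\qquad b_k^2+a_{k-1}^2=2a_kb_k. \tag{5.2}$$

The second equation says that $c_k^2=a_k^2-a_{k-1}^2$. Consequently

$$\sum_{i=k+1}^Nc_i^2=1-a_k^2,\qquad0\le k\le N. \tag{5.3}$$

Let $e_0,\dots,e_N$ be orthonormal vectors, to be specified later. Define

$$p_0=0,\qquad p_k=\sum_{i=1}^{k-1}c_ie_i+b_ke_k\quad(1\le k\le N),\qquad p_{N+1}=x=\sum_{i=1}^Nc_ie_i.$$

For $0\le k\le N$ one has $p_k-x=a_ke_k-\sum_{i>k}c_ie_i$. From (5.2) and (5.3) it follows that

$$|x|=1,\qquad|p_k-x|=1\quad(0\le k\le N), \tag{5.4}$$

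$$x\cdot(p_k-x)=a_kc_k-(1-a_k^2)=a_kb_k-1>0\quad(1\le k\le N). \tag{5.5}$$

In the same way $(p_j-x)\cdot(p_k-x)=1-a_kb_k$ for $0\le j<k\le N$. Hence

$$|p_j-p_k|^2=2a_kb_k\le2\omega^{2N}. \tag{5.6}$$

Next it is shown that $p_1,\dots,p_N$ lie in a hyperplane at distance $\omega^{N+1}$ from the origin. Let $\nu=\sum_{k=1}^N\nu_ke_k$ with $\nu_k=(S_kS_{k+1})^{-1/2}$. By (5.1),
$$a_k\nu_k=\omega^{N-k+1/2}/S_{k+1},\qquad b_k\nu_k=\omega^{N-k+3/2}/S_k.$$
Thus $\nu\cdot(p_{k+1}-p_k)=b_{k+1}\nu_{k+1}-a_k\nu_k=0$ for $1\le k<N$, and $\nu\cdot p_1=\omega^{N+1/2}/\sin\varphi$. Moreover
$$|\nu|^2=\sum_{k=1}^N\frac{\cot k\varphi-\cot(k+1)\varphi}{\sin\varphi}=\frac1{\omega\sin^2\varphi}.$$
Therefore

$$\nu\cdot p_k=\omega^{N+1}|\nu|,\qquad1\le k\le N. \tag{5.7}$$

*The polytope.* Put $\epsilon=(1-t^2)^{1/2}$ and $H=\omega^{2N+2}/\epsilon$. Let $K$ be the convex hull of
$$q_0=(H+\epsilon)e_0,\qquad q_k=He_0+tp_k\quad(1\le k\le N+1).$$
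By (5.5), $q_{N+1}\cdot(q_k-q_{N+1})>0$ for $1\le k\le N$. For $k=0$ the same product equals $H\epsilon-t^2>0$. Hence $z^*=q_{N+1}$ and $|z^*|^2=H^2+t^2$. Since $\epsilon^2+t^2=1$, relations (5.4) and (5.6) give $\rho\le1$ and $\mu^2\le2\omega^{2N}$.

Let $z$ be a convex combination of $q_0,\dots,q_N$ in which $q_0$ has weight $\lambda$. By (5.7) and the choice of $H$,

$$|z|^2\ge(H+\lambda\epsilon)^2+t^2(1-\lambda)^2\omega^{2N+2}\ge H^2+t^2\omega^{2N+2}=|z^*|^2+t^2A_N. \tag{5.8}$$

*Deterministic procedures.* Let $s(y)$ be the point $q_j$ of least index which maximizes $y\cdot q_j$. Fix $e_0$ and take $z_0=q_0$. The other vectors $e_k$ are chosen as the procedure runs.

When the procedure presents its $k$th vector $\xi_k$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $\xi_1,\dots,\xi_k$. This is possible because $n\ge2N+1$. The points $q_0,\dots,q_k$ are now determined. Return the one of least index which maximizes $\xi_k\cdot q_j$ among them.

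At the end, $e_k,\dots,e_N$ are all orthogonal to $\xi_k$. For $j>k$ the vector $q_j-q_k$ lies in their span, so $\xi_k\cdot q_j=\xi_k\cdot q_k$. Every answer therefore agrees with the contact function of the completed polytope. The vertex $q_{N+1}$ is never returned, and (5.8) proves (3.4).

The construction may be scaled by any positive factor, and $R\le\rho$. Letting $t\to1$ gives the lower bounds in (i)–(iii). The upper bounds are contained in Theorem 1.

*Randomized procedures.* Fix $e_0$ and let $e_1,\dots,e_N$ be a uniformly distributed orthonormal system in its orthogonal complement. Take $\eta>0$ and $r_j=(N+1-j)\eta$. Let $K_\eta$ be the convex hull of the closed balls with centers $q_j$ and radii $r_j$, $0\le j\le N+1$, and again let $z_0=q_0$. A contact function of $K_\eta$ is given by $s(0)=q_0$ and $s(y)=q_j+r_jy/|y|$, where $j$ is the least index maximizing $y\cdot q_j+r_j|y|$.

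Consider the auxiliary run in which the $k$th answer is computed using only the indices $j\le k$. In this run $\xi_k$ depends only on $e_0,\dots,e_{k-1}$ and the random choices of the procedure. Conditionally on these, each vector $q_j-q_k$ with $j>k$ has fixed length and a uniformly distributed direction in a subspace of dimension $n-k$. Chebyshev's inequality gives
$$\Pr\{\xi_k\cdot(q_j-q_k)>\eta|\xi_k|\}\le\frac{2\omega^{2N}}{\eta^2(n-N)}.$$
If none of these finitely many events occurs, the auxiliary run coincides with the true run, because $r_k-r_j\ge\eta$. Thus, with probability tending to one as $n\to\infty$, the point returned lies within $r_0$ of the convex hull of $q_0,\dots,q_N$. Since $K\subset K_\eta$, (5.8) shows that its error is then at least $t^2A_N-O(\eta)$. In the remaining event the error is nonnegative.

Every point of $K_\eta$ is within $r_0$ of $K$. In particular, the solution for $K_\eta$ is within $r_0$ of a point of $K$ of length at most $|z^*|+r_0$. By (2.3) it tends to $z^*$ as $\eta\to0$. Hence the three sizes of $K_\eta$ tend to those of $K$, uniformly in $n$ and in the $e_k$, and the excess can be removed by a scale factor tending to one.

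Finally, some fixed choice of the $e_k$ gives an expected error at least as large as the average over all choices. Letting $n\to\infty$, then $\eta\to0$, and then $t\to1$ completes the proof.

**6. Relation to Gilbert's procedure.** With exact line search, which is the case $\delta=1$ of [6], Gilbert's procedure is

$$z_{k+1}=\text{the point of least length on the segment from }z_k\text{ to }s(-z_k). \tag{6.1}$$

Theorem 3 of [6] states that if $\Gamma(z_0)\le2\mu^2$, then
$$\Gamma(z_k)\le\Gamma(z_0)\big(1+\tfrac14\mu^{-2}\Gamma(z_0)k\big)^{-1}.$$
For arbitrary $z_0\in K$ put $w=z_0-z^*$ and $u=s(-z_0)-z^*$. By (2.2), $z^*\cdot u\le-w\cdot u$, and so
$$\Gamma(z_1)\le|u|^2+2z^*\cdot u\le|u-w|^2\le\mu^2.$$
The quoted theorem, applied from $z_1$, now gives the bound mentioned in §1:

$$\Gamma(z_k)\le4\mu^2/(k+3),\qquad k\ge1. \tag{6.2}$$

The following theorem replaces the constant 4 by the correct one.

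THEOREM 3. *Let $z_0\in K$ and generate $\{z_k\}$ by* (6.1). *Then:*

(i) *for all integers $m\ge2$ and $k\ge8m$,*
$$\Gamma(z_k)\le\frac{m}{m-1}\,\frac{4R^2}{k-7m}\le\frac{m}{m-1}\,\frac{2\mu^2}{k-7m};$$

(ii) *as $N\to\infty$, the supremum of $\Gamma(z_N)$ over all $n$, $K$, $z_0$ and $s(\cdot)$ is $(2+o(1))/N$ subject to $\mu\le1$, and $(4+o(1))/N$ subject to $R\le1$.*

*Proof.* Let $c$ be the center of the smallest ball containing $K$, and put $D_k=|z_k-c|^2$ and $\Gamma_k=\Gamma(z_k)$. Write $s=s(-z_k)$, $g=z_k\cdot(z_k-s)$ and $z_{k+1}=z_k+\alpha(s-z_k)$ with $0\le\alpha\le1$. By (2.2) and (2.3),
$$g\ge z_k\cdot(z_k-z^*)\ge\tfrac12\Gamma_k.$$
The line search gives $\alpha|s-z_k|^2\le g$, with equality if $\alpha<1$. Hence

$$\Gamma_{k+1}\le\Gamma_k-\alpha g\le(1-\alpha)\Gamma_k+\tfrac12\alpha\Gamma_k,$$

$$D_{k+1}=(1-\alpha)D_k+\alpha|s-c|^2-\alpha(1-\alpha)|s-z_k|^2\le(1-\alpha)(D_k-\tfrac12\Gamma_k)+\alpha R^2.$$

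For $k\ge8m$ put $\Phi_k=(k-7m)\Gamma_k+2D_k$. With $l=k-7m\ge m$, the last two inequalities yield

$$\Phi_{k+1}\le(1-\alpha)\Phi_k+\alpha\Big(\frac{l+1}{2}\Gamma_k+2R^2\Big)\le\max\Big\{\Phi_k,\ \frac{m+1}{2m}\Phi_k+2R^2\Big\}.$$

Thus the inequality $\Phi_k\le4mR^2/(m-1)$ passes from $k$ to $k+1$. It holds at $k=8m$, since (6.2) and $\mu\le2R$ give $\Phi_{8m}\le4R^2$. Together with Jung's theorem this proves (i). Taking $m=\lfloor\sqrt N\rfloor$ gives the upper estimates in (ii).

The lower estimates require an example. Fix $1<a<2$, $0<\theta<1$ and a large integer $L$. The constants implied by $O(\cdot)$ below depend only on $a$ and $\theta$. Take linearly independent vectors $f_k$, $k\ge L$, in a Hilbert space, with
$$f_j\cdot f_k=\frac{\theta^{|j-k|}}{2(1-\theta)}.$$
They are obtained by letting $f_{k+1}$ be $\theta f_k$ plus a vector of squared length $(1+\theta)/2$ orthogonal to all the earlier ones. For $d_j=f_{j+1}-f_j$, direct calculation gives

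$$2f_k\cdot d_j=\begin{cases}-\theta^{j-k},&j\ge k,\\ \theta^{k-j-1},&j<k,\end{cases}\qquad|d_j|=1,\qquad|d_j-d_k|^2\le3-\theta. \tag{6.3}$$

Define
$$w_k=\frac ak f_k,\qquad u_k=w_k+\frac ka(w_{k+1}-w_k),\qquad T_k=\sum_{j\ge k}|w_{j+1}-w_j|^2.$$
Then
$$|u_k-d_k|=O(k^{-1}),\qquad|w_{k+1}-w_k|^2=a^2k^{-2}+O(k^{-3}),\qquad T_k=a^2k^{-1}+O(k^{-2}).$$

Identify the span of $w_L,\dots,w_{L+N}$ with $E^{N+1}$. By linear independence it contains a vector $x$ such that

$$|x+w_k|^2-|x|^2=2x\cdot w_k+|w_k|^2=T_k,\qquad L\le k\le L+N. \tag{6.4}$$

Let $K$ be the convex hull of $x$, $x+w_L$, and the points $x+u_j$, $L\le j<L+N$. By (6.3),

$$\mu^2\le3-\theta+O(L^{-1}),\qquad R\le1+O(L^{-1}). \tag{6.5}$$

Since $|w_j|^2$ is a constant multiple of $j^{-2}$, (6.4) gives
$$x\cdot w_j=\frac{a^2}{2j}+O(j^{-2}),\qquad x\cdot(w_{j+1}-w_j)=-\frac{a^2}{2j^2}+O(j^{-3}).$$
Hence $x\cdot u_j=a(a-1)/(2j)+O(j^{-2})$, and for $L\le j,k<L+N$,

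$$\frac{2k}{a}(x+w_k)\cdot u_j=\frac kj\big(a-1+O(L^{-1})\big)+2f_k\cdot d_j+O(L^{-1}). \tag{6.6}$$

Take $L$ large, independently of $N$, and in particular with $L/(L+1)\ge\theta$. For $j=k$ the right side of (6.6) is $a-2+O(L^{-1})$, which is negative. For $j<k$ it is positive. For $j>k$ one has $k/j\ge\theta^{j-k}$, so it is at least $(a-2)\theta-O(L^{-1})$, which exceeds the value for $j=k$. Also $(x+w_k)\cdot w_L>0$. It follows that $x+u_k$ is the unique minimizer of $(x+w_k)\cdot z$ on $K$.

The point $x+w_{k+1}$ lies on the segment from $x+w_k$ to $x+u_k$. By (6.4),
$$|x+w_k|^2=|x+w_{k+1}|^2+|w_{k+1}-w_k|^2,$$
so it is the foot of the perpendicular from the origin to this segment. Therefore (6.1), started at $z_0=x+w_L$, gives $z_N=x+w_{L+N}$. Because $x\in K$,
$$\Gamma(z_N)\ge T_{L+N}=(a^2+o(1))/N.$$
Divide by the bounds for $\mu^2$ and $R^2$ from (6.5). Letting $N\to\infty$, then $L\to\infty$, and finally $a\to2$ and $\theta\to1$ completes the proof.

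By Theorems 2 and 3, the worst-case error of (6.1), for given $\mu$ or given $R$, exceeds the least possible by a factor which tends to $16/\pi^2$. On the other hand (6.1) is monotone and does not require $N$ in advance.

The optimality statements above concern $\Gamma$. For the smaller quantity $|z-z^*|^2$, the equal weights familiar from herding [1] already suffice. Let $s_0=z_0$, $s_k=s(-s_0-\dots-s_{k-1})$, and $u_k=s_k-z^*$. Then (2.1) and (2.2) give $|\sum u_k|^2\le\sum|u_k|^2$. By (2.4), the mean $z$ of $s_0,\dots,s_N$ satisfies $|z-z^*|^2\le\mu^2/(2N+2)$, which matches the simplex examples of [9], [12]. Those examples have $\Gamma(z)=|z-z^*|^2$, and this is why they cannot yield the constant $\pi^2/8$.

**7. Extension to convex quadratic functions.** Let $C\subset E^m$ be compact and convex, with contact function $s_C(\cdot)$. Let
$$q(x)=|x|_G^2+g\cdot x,\qquad|x|_G^2=x\cdot Gx,$$
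where $G$ is symmetric and nonnegative definite. The vector $g$ is arbitrary; it need not lie in the range of $G$, as it does in [6, Theorem 5]. Let $x^*$ minimize $q$ on $C$, and put
$$\mu_G=\max_{x,x'\in C}|x-x'|_G,\qquad\rho_G=\max_{x\in C}|x-x^*|_G.$$

THEOREM 4. *Take $s_0\in C$ and generate*
$$y_k=\sum_{j<k}(v_j\cdot v_k)(Gs_j+\tfrac12g),\qquad s_k=s_C(-y_k),\qquad k=1,\dots,N.$$
*Then $x=\sum_kv_k^1s_k$ belongs to $C$, and:*

(i) *under Rule* A, $q(x)-q(x^*)\le A_N\rho_G^2$;

(ii) *under Rule* B, $q(x)-q(x^*)\le h^2N^{-1}\sum_{j<k}|s_j-s_k|_G^2\le B_N\mu_G^2$.

*Proof.* Put $r=Gx^*+\frac12g$ and $u_k=s_k-x^*$. Then $r\cdot u_k\ge0$ by the minimality of $x^*$, and $y_k\cdot u_k\le0$ by the definition of $s_k$. Furthermore
$$y_k=\sum_{j<k}(v_j\cdot v_k)Gu_j+m_kr,\qquad q(x)-q(x^*)=|x-x^*|_G^2+2r\cdot(x-x^*).$$
The argument of §4 now applies with $u_j\cdot Gu_k$ in place of $u_j\cdot u_k$ and $r\cdot u_k$ in place of $z^*\cdot u_k$. Identity (2.4) holds equally for $|\cdot|_G$, and (i) and (ii) follow.

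BP is the case $G=I$, $g=0$. Hence, when the dimension is unrestricted, Theorem 2 shows that the constant in (i) is the best possible for every $N$, and that the constant $B_N$ in (ii) is the best possible within a factor $1+O(N^{-1})$.
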